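# Sharp lower bounds for primal-dual stability in infinite linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We measure the primal-dual stability of an infinite linear program by the worst error, over small perturbations of the data, of the best dual multiplier supported on $n$ constraints. Let the data be bounded and the decision space $X$ be infinite dimensional and reflexive. We prove that, whatever the nominal problem, perturbing only the objective and the right-hand side makes this error at least the approximate Carathéodory modulus of $X^*$, up to constant factors in the error and in $n$. Under the strong Slater condition and boundedness of the sublevel sets, a matching upper bound holds even when all the data are perturbed. For such problems the order is exactly $n^{-1/\max\{2,p\}}$ in $L_p$, $1<p<\infty$, and it is never better than $n^{-1/2}$. We also determine in which of the seven usual perturbation scenarios the lower bound holds for all of them.

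**Keywords** Linear programming · Infinite dimensions · Primal-dual stability · Duality gap · Discretization · Approximate Carathéodory theorem

## 1 Introduction

Let $X$ be a real Banach space, $T$ an index set, $a_t,c\in X^*$ and $b_t\in\mathbb R$. The triplet $\theta=(a,b,c)$ defines the linear infinite programming (LIP) problem

$$P:\quad \inf_{x\in X}\{\langle c,x\rangle:\ \langle a_t,x\rangle\ge b_t,\ t\in T\}$$

and its Haar dual

$$D:\quad \sup_{\lambda\in\mathbb R_+^{(T)}}\Big\{\langle\lambda,b\rangle:\ \sum_{t\in T}\lambda_ta_t=c\Big\},$$

whose variables are the finitely supported nonnegative multipliers. Each multiplier selects a finite subproblem of $P$. When $X=\mathbb R^d$ and $P$ has a finite value, the Farkas and Carathéodory theorems show that $d+1$ constraints certify that value to any accuracy. In infinite dimensions one has to ask how the accuracy depends on the number of constraints.

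Goberna, López, Ridolfi and Vera de Serio [8] studied the stability of the pair $P$–$D$ in seven scenarios, according to which of $a,b,c$ may be perturbed, extending the semi-infinite theory of [9]. They characterized stable primal-dual consistency when $a$ is fixed, and gave necessary conditions and sufficient conditions for the duality gap to remain zero. Other results on zero gaps in infinite dimensions can be found in [3,18]. These results are qualitative. Rates are known for the discretization of semi-infinite problems, in terms of the mesh size [17].

Dimension-free rates belong to the theory of approximate Carathéodory and Helly theorems, which starts with Maurey's lemma [14]; see [1,10,16]. Lower bounds were obtained in $\ell_p$ by Mirrokni et al. [12], and in general Banach spaces by Ivanov and Kadets [11]. These lower bounds come from specially chosen configurations of vectors. They leave open whether a given well-behaved problem, with prescribed constraint functionals, can have a better rate that survives perturbations.

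We show that it cannot. Let $G_n$ be the worst error, over the $\varepsilon$-perturbations of $\theta$, of the best multiplier supported on $n$ constraints, and let $\mu_n(X^*)$ be the approximate Carathéodory modulus of $X^*$. Suppose that $X$ is infinite dimensional and reflexive, and that $\theta$ has bounded data, a strong Slater point and bounded sublevel sets. Our main result, Theorem 10, states that for small $\varepsilon$

$$C^{-1}\mu_{Cn}(X^*)\le G_n\quad\text{and}\quad G_{2n}\le C\mu_n(X^*),\qquad n\ge1, \tag{1}$$

where $C$ depends on $\theta$ and $\varepsilon$. This holds when $b$ and $c$ are perturbed. It also holds when $a$ is perturbed, provided that $c\ne0$ if $c$ is fixed and $\sup_tb_t>0$ if $b$ is fixed. Thus the rate depends on the space alone, and no further hypothesis on a bounded nominal problem can improve it in these scenarios. The two side conditions also appear in [8, Proposition 15(i)], and neither can be dropped.

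The upper bound in (1) is a routine use of the Farkas lemma and sparse approximation. The contribution of this paper is the lower bound. It rests on a geometric result, Proposition 4: a bounded set whose closed symmetric convex hull has interior is as hard to sparsify as the unit ball. Two ideas in its proof come from discrepancy theory. Dadush et al. [4] used the fact that volumetric bounds are maximized at extreme points to compare a set of vectors with its convex hull, with a loss logarithmic in the dimension. Eldan and Singh [7] obtained partial colorings by maximizing a random linear form. Here all losses must be independent of the dimension.

Section 2 fixes the notation. Section 3 proves the geometric result, and Sect. 4 the upper bound. Section 5 contains the main theorem and its consequences. Section 6 treats the remaining scenarios.

## 2 Preliminaries

Throughout, $X$ is infinite dimensional, and $\mathbb B_Y$ is the closed unit ball of a normed space $Y$. We write $\operatorname{conv}_nS$ for the set of convex combinations of at most $n$ points of $S$, and $|\lambda|:=\sum_t\lambda_t$. The optimal value of $P$ is denoted by $v(\theta)$. Distances between parameters are measured by

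$$\|\theta\|_\infty:=\max\{\|c\|,\ \sup_t\|a_t\|,\ \sup_t|b_t|\},$$

and $\theta$ is *bounded* if $\|\theta\|_\infty<\infty$. The scenarios are numbered as in [8].

**Table 1** The seven scenarios

| Scenario | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Perturbable data | $a,b,c$ | $a,b$ | $a,c$ | $b,c$ | $a$ | $b$ | $c$ |

If $v(\theta)$ is finite, the *error* of $\lambda\in\mathbb R_+^{(T)}$ is

$$\operatorname{err}(\lambda,\theta):=\max\Big\{\Big\|c-\sum_t\lambda_ta_t\Big\|,\ v(\theta)-\langle\lambda,b\rangle\Big\},$$

and the *$n$-term duality gap* is

$$g_n(\theta):=\inf\{\operatorname{err}(\lambda,\theta):\ |\operatorname{supp}\lambda|\le n\}.$$

We put $g_n(\theta):=+\infty$ if $v(\theta)$ is not finite. In a given scenario,

$$G_n(\theta,\varepsilon):=\sup\{g_n(\theta'):\ \theta'\text{ admissible in that scenario},\ \|\theta'-\theta\|_\infty\le\varepsilon\}.$$

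Requiring exact dual feasibility can only increase $g_n$, so our lower bounds also apply to the gap between $P$ and the restriction of $D$ to $n$-term multipliers. Directly from the definition,

$$\sum_t\lambda_t(\langle a_t,x\rangle-b_t)\le\langle c,x\rangle-v(\theta)+(1+\|x\|)\operatorname{err}(\lambda,\theta),\qquad x\in X. \tag{2}$$

The quantity $g_n$ is also the error of the best discretization of $P$.

**Proposition 1** (Discretization) *Let $X$ be reflexive, let $\bar x$ solve $P$, and let $R\ge\|\bar x\|+1$. Put*

$$v_n:=\sup_{S\subset T,\,|S|\le n}\ \inf\{\langle c,x\rangle:\ \|x\|\le R,\ \langle a_t,x\rangle\ge b_t,\ t\in S\}.$$

*Then $g_n(\theta)\le v(\theta)-v_n\le(1+R)g_n(\theta)$.*

*Proof* For a multiplier $\lambda$, let $r=\|c-\sum_t\lambda_ta_t\|$ and $d=v(\theta)-\langle\lambda,b\rangle$. By the minimax theorem on the weakly compact ball $R\mathbb B_X$, $v(\theta)-v_n$ is the infimum of $d+Rr$ over the $n$-term multipliers. Feasibility of $\bar x$ gives $d\ge-\|\bar x\|r$. Hence $\max\{r,d\}\le d+Rr\le(1+R)\max\{r,d\}$. □

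The *approximate Carathéodory modulus* of an infinite dimensional Banach space $Y$ is the nonincreasing sequence

$$\mu_n=\mu_n(Y):=\sup\{\operatorname{dist}(y,\operatorname{conv}_nS):\ S\subset\mathbb B_Y\text{ finite},\ y\in\operatorname{conv}S\}\le2.$$

We use three classical facts.

- If $Y$ has Rademacher type $s>1$, then $\mu_n=O(n^{1/s-1})$ (Maurey [14]).
- For every $k$ there are $y_1,\dots,y_k\in\mathbb B_Y$ satisfying
$$\Big\|\sum_i\xi_iy_i\Big\|\ge\tfrac12\|\xi\|_s,\qquad\xi\in\mathbb R^k, \tag{3}$$
with $s=2$ (Dvoretzky [5, Chapter 19]).
- If $Y$ has no type greater than $1$, the same is true with $s=1$ (Pisier [5, Chapter 13]).

Taking $k=2n$ and the barycenter of the $y_i$, we see that (3) implies $\mu_n\ge\frac14n^{1/s-1}$. In particular, $\mu_n\ge\frac14n^{-1/2}$ in every $Y$. An infinite dimensional space $L_q$, $1<q<\infty$, has type $\min\{2,q\}$ and satisfies (3) with $s=q$. Therefore

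$$\mu_n(L_p^*)\asymp n^{-1/\max\{2,p\}},\qquad1<p<\infty. \tag{4}$$

**Lemma 2** (i) *Let $y_1,\dots,y_N\in\mathbb B_Y$, $\beta\in\mathbb R^N$, and let $\alpha$ be a probability vector. There is a probability vector $\alpha'$ with at most $2n$ nonzero entries such that $\langle\alpha',\beta\rangle=\langle\alpha,\beta\rangle$ and $\|\sum_i(\alpha_i'-\alpha_i)y_i\|\le\mu_n$.*

(ii) *$\mu_{2kn}\le\mu_k\mu_n$ for all $k,n\ge1$.*

*Proof* (i) The probability vectors $\alpha'$ with $\langle\alpha',\beta\rangle=\langle\alpha,\beta\rangle$ form a polytope whose vertices have at most two nonzero entries. Apply the definition of $\mu_n$ to the images of these vertices under $\alpha'\mapsto\sum_i\alpha_i'y_i$.

(ii) Let $S\subset\mathbb B_Y$ be finite, $y\in\operatorname{conv}S$, and $Z=\{z\in\operatorname{conv}_{2n}S:\|z-y\|\le\mu_n\}$. This is a compact subset of a finite dimensional space. By (i), every linear functional takes at some point of $Z$ the value it takes at $y$. Hence $y\in\operatorname{conv}Z$. Now apply the definition of $\mu_k$ to a finite subset of $(Z-y)/\mu_n$ whose convex hull contains $0$. □

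## 3 Every generating set is a worst case

For vectors $z_1,\dots,z_k$ in a normed space $Z$, define

$$V(z_1,\dots,z_k):=\Big(\int_{\mathbb R^k}\exp\Big(-\Big\|\sum_i\xi_iz_i\Big\|\Big)d\xi\Big)^{-1}=\Big(k!\operatorname{vol}\Big\{\xi:\Big\|\sum_i\xi_iz_i\Big\|\le1\Big\}\Big)^{-1},$$

with $V=1$ for the empty family. This function is symmetric, vanishes exactly on dependent families, and satisfies $V\le\prod_i\|z_i\|$. For a finite dimensional subspace $E$, we write $V_E$ for $V$ evaluated on the classes in $Z/E$.

**Lemma 3** (i) *$V$ is a continuous seminorm in each variable.*

(ii) *If $u=(u_1,\dots,u_n)$ is a basis of $E\subset Z$ and $z=(z_1,\dots,z_k)$, then*

$$V(u,z)\le V(u)V_E(z)\le3^{n+k}V(u,z).$$

*Proof* (i) Homogeneity is clear. To prove subadditivity in $z_k$, we may work in the span of $z_1,\dots,z_{k-1}$ and the two summands. If its dimension is at most $k$, then $V$ is a multiple of the absolute value of a determinant. Otherwise identify it with $\mathbb R^{k+1}$, and let $B$ be its unit ball. The vector product $w$ of $z_1,\dots,z_k$ is linear in $z_k$, and $k!V=\|w\|_2/\operatorname{vol}_k(B\cap w^\perp)$. Busemann's theorem [2] states that, for a symmetric convex body $B$, this expression is a norm in $w$. Continuity follows from $V\le\prod_i\|z_i\|$.

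(ii) Fix $\xi\in\mathbb R^k$ and let $y$ have minimal norm in $\sum_i\xi_iz_i+E$. For $w\in E$ we have $\|y\|\le\|y+w\|$ and $\|w\|\le2\|y+w\|$, so

$$\tfrac13(\|y\|+\|w\|)\le\|y+w\|\le\|y\|+\|w\|.$$

Exponentiate, and integrate first over the coordinates of $w$ in the basis $u$, and then over $\xi$. □

**Proposition 4** (From a generating set to the ball) *Let $Y$ be an infinite dimensional Banach space and $F\subset Y$ a finite dimensional subspace. Let $H\subset\mathbb B_Y$ satisfy $r\mathbb B_Y\subset\operatorname{cl}\operatorname{conv}(H\cup-H)$, where $0<r\le1$. There is $C\in\mathbb N$, depending only on $Y$, $r$ and $\dim F$, with the following property. Suppose that $n\ge1$ and $\gamma>0$ are such that, for all $N$, all $h_1,\dots,h_N\in H$ and all $\xi\in\mathbb R^N$,*

$$\min_{|S|\le n}\operatorname{dist}\Big(\sum_i\xi_ih_i,\ F+\operatorname{span}\{h_i:i\in S\}\Big)\le\gamma\|\xi\|_1. \tag{5}$$

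*Then $\mu_{Cn}(Y)\le C\gamma$.*

*Proof* **Step 1: a quotient with small volumes.** Let $W_N\in(0,1]$ be the supremum of $V_F$ over the $N$-tuples in $\mathbb B_Y$. Take $N\ge n$ and $h=(h_1,\dots,h_N)$ in $H$ with $V_F(h)>0$. Put $E_S=F+\operatorname{span}\{h_i:i\in S\}$. By (5),

$$\exp(-2\|\xi\|_1)\le\sum_{|S|=n}\exp\Big(-\sum_{i\in S}|\xi_i|-\gamma^{-1}\operatorname{dist}\Big(\sum_{i\notin S}\xi_ih_i,E_S\Big)\Big).$$

Integrating over $\mathbb R^N$ and using Lemma 3(ii) in $Y/F$, we get

$$1\le\sum_{|S|=n}\frac{2^n\gamma^{N-n}}{V_{E_S}((h_i)_{i\notin S})}\le\frac{4^N\gamma^{N-n}W_n}{V_F(h)}.$$

A continuous seminorm has the same supremum on $H$ as on $\operatorname{cl}\operatorname{conv}(H\cup-H)$. Applying Lemma 3(i) to one variable at a time therefore gives

$$W_N\le(4/r)^N\gamma^{N-n}W_n.$$

Choose an $n$-tuple $u$ in $\mathbb B_Y$ with $V_F(u)\ge W_n/2$. Put $E=F+\operatorname{span}u$ and $m=\dim E=n+\dim F$. By Lemma 3(ii), for all $j\ge0$ and $y_1,\dots,y_j\in\mathbb B_Y$,

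$$V_E(y_1,\dots,y_j)\le\frac{3^{n+j}W_{n+j}}{V_F(u)}\le2(12/r)^{n+j}\gamma^j. \tag{6}$$

**Step 2: a large subset of the cube.** Let $k\ge n$, $y_1,\dots,y_k\in\mathbb B_Y$, $Q=[-1,1]^k$, and

$$L=\Big\{\xi\in Q:\ \operatorname{dist}\Big(\sum_i\xi_iy_i,E\Big)\le\gamma k\Big\}.$$

Equip $(Y/E)\times\mathbb R^k$ with the norm $\gamma^{-1}\|y+E\|+k\|\xi\|_\infty$. Consider the vectors $z_i=(y_i+E,0)+(0,e_i)$, where the $e_i$ are the canonical vectors. Expand $V(z_1,\dots,z_k)$ by subadditivity. Each resulting integral factorizes, and (6) gives

$$V(z_1,\dots,z_k)\le\sum_{S\subset\{1,\dots,k\}}\frac{V_E((y_i)_{i\in S})}{\gamma^{|S|}}\cdot\frac{(k/2)^{k-|S|}}{(k-|S|)!}\le2^k\cdot2(12/r)^{2k}\,\mathrm e^k\le A^k,$$

where $A:=4\mathrm e(12/r)^2$. Since $L$ contains $\{\xi:\|\sum_i\xi_iz_i\|\le k\}$, we obtain $\operatorname{vol}L\ge k^k/(k!A^k)\ge A^{-k}$.

Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^k$ and $B_2^k$ the Euclidean unit ball. Recall that $\mathbb E\|\Gamma\|_2\ge\sqrt{2k/\pi}$ and $(\operatorname{vol}B_2^k)^{1/k}\le\sqrt{2\pi\mathrm e/k}$. Urysohn's inequality [15, Chapter 1] then yields

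$$\mathbb E\max_{\xi\in L}\langle\Gamma,\xi\rangle\ge\mathbb E\|\Gamma\|_2\Big(\frac{\operatorname{vol}L}{\operatorname{vol}B_2^k}\Big)^{1/k}\ge\frac k{6A}=6\eta k,\qquad\eta:=\frac1{36A}. \tag{7}$$

**Step 3: a partial coloring in $Y$.** Fix $\delta\in(0,1/2)$, depending only on $r$, such that

$$\delta\log(\mathrm e/\delta)+2\delta\log(3/\eta)\le\eta^2/2.$$

Let $\delta k\ge m+1$, let $y_1,\dots,y_k\in\mathbb B_Y$, and let $\phi$ be a linear form on $\mathbb R^k$. Define

$$M=\Big\{\xi\in\mathbb R^k:\ \phi(\xi)=0,\ \Big\|\sum_i\xi_iy_i\Big\|\le\gamma k\Big\},\qquad M_S=\{\xi\in M:\ \xi_i=0,\ i\in S\}.$$

We claim that *some $\xi\in Q\cap\eta^{-1}M$ has more than $\delta k$ coordinates equal to $\pm1$.*

The set $L$ is the projection of the compact symmetric convex set

$$\widetilde L=\Big\{(\xi,w)\in Q\times E:\ \Big\|\sum_i\xi_iy_i-w\Big\|\le\gamma k\Big\}.$$

For $|S|\le\delta k$, the linear map $\pi_S(\xi,w)=(w,\phi(\xi),(\xi_i)_{i\in S})$ has rank at most $2\delta k$. By the standard volume estimate, $\pi_S\widetilde L$ is covered by at most $(3/\eta)^{2\delta k}$ translates of $\eta\pi_S\widetilde L$, centered at points $\pi_Sp_j$ with $p_j\in\widetilde L$. Thus every $p\in\widetilde L$ can be written as

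$$p=p_j+\eta p'+p'',\qquad p'\in\widetilde L,\quad p''\in3\widetilde L\cap\ker\pi_S.$$

The first component of $p''$ lies in $3M_S$. Let $\mathcal N\subset Q$ collect the first components of all the $p_j$, for all $S$. There are at most $(\mathrm e/\delta)^{\delta k}$ sets $S$, so $\log|\mathcal N|\le\eta^2k/2$. Moreover,

$$L\subset\mathcal N+\eta Q+3M_S\qquad\text{whenever }|S|\le\delta k. \tag{8}$$

Suppose that the claim fails. Given $\Gamma\in\mathbb R^k$, let $\xi$ maximize $\langle\Gamma,\cdot\rangle$ on $Q\cap\eta^{-1}M$, and put $S=\{i:|\xi_i|=1\}$. Then $|S|\le\delta k$. For $\zeta\in\eta^{-1}M_S$ and small $\tau>0$, the point $(1-\tau)\xi+\tau\zeta$ belongs to $Q\cap\eta^{-1}M$. Hence $\langle\Gamma,\zeta\rangle\le\langle\Gamma,\xi\rangle\le\|\Gamma\|_1$. By (8),

$$\max_L\langle\Gamma,\cdot\rangle\le\max_{\mathcal N}\langle\Gamma,\cdot\rangle+4\eta\|\Gamma\|_1.$$

For Gaussian $\Gamma$, the expectation of the right-hand side is at most $\sqrt{2k\log|\mathcal N|}+4\eta k\le5\eta k$. This contradicts (7) and proves the claim.

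**Step 4: sparsification.** Suppose first that $Y$ has no type greater than $1$. Apply the claim to vectors satisfying (3) with $s=1$. We get $\delta k/2\le\gamma k/\eta$, whence $\mu_n\le2\le4\gamma/(\delta\eta)$.

Otherwise, Maurey's lemma gives $K$ with $\mu_K\le1/2$. Put $N=\lceil2(m+1)/\delta\rceil$. Consider a convex combination $\sum_{i\le\ell}\alpha_iy_i$ of points of $\mathbb B_Y$, with $\ell>N$ and $0<\alpha_1\le\dots\le\alpha_\ell$. For $k=\lceil\ell/2\rceil$ and $i\le k$ we have $\alpha_i\le1/(\ell-k+1)\le1/k$. Apply the claim to the vectors $k\alpha_iy_i$, $i\le k$, with $\phi(\xi)=\sum_{i\le k}\alpha_i\xi_i$. After changing the sign of $\xi$ if necessary, at least $\delta\ell/4$ of its coordinates equal $-1$. Replace $\alpha_i$ by $\alpha_i(1+\xi_i)$ for $i\le k$. The result is a convex combination with at most $(1-\delta/4)\ell$ nonzero terms, at distance at most $\gamma/\eta$ from the original one.

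Choose $J$ with $(1-\delta/4)^J\le1/(2K)$. At most $J$ repetitions reduce $2KN$ terms to at most $N$. By Lemma 2(ii),

$$\mu_N\le\mu_{2KN}+J\gamma/\eta\le\tfrac12\mu_N+J\gamma/\eta.$$

Thus $\mu_N\le2J\gamma/\eta$. Since $N\le n\lceil2(2+\dim F)/\delta\rceil$, the proof is complete. □

## 4 Regular parameters

A *strong Slater point* for $\theta$ is a point $\hat x$ with $\inf_t(\langle a_t,\hat x\rangle-b_t)>0$. We call $\theta$ *regular* if it is bounded, has a strong Slater point, and each set $\{x\text{ feasible}:\langle c,x\rangle\le\alpha\}$, $\alpha\in\mathbb R$, is bounded.

**Lemma 5** *If $\theta$ is bounded and $v$ is finite on a neighborhood of $\theta$ in Scenario 4, then $\theta$ is regular.*

*Proof* A feasible point for the right-hand side $(b_t+\varepsilon)_t$ is a strong Slater point for $\theta$. If $x$ is feasible and $\langle c,x\rangle\le\alpha$, then $\langle w,x\rangle\ge v(a,b,c+w)-\alpha$ for every small $w\in X^*$. The uniform boundedness principle now shows that the sublevel set is bounded. □

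In particular, every bounded parameter that is primal-dual stable with respect to consistency in Scenario 4 is regular. By [8, Theorem 12(v)], these are the bounded parameters with a strong Slater point and $c\in\operatorname{int}\operatorname{cone}\{a_t:t\in T\}$.

**Lemma 6** *Let $X$ be reflexive and $\theta$ regular. There are $\varepsilon_0>0$ and $\Lambda\ge1$ such that, for every $\theta'=(a',b',c')$ with $\|\theta'-\theta\|_\infty\le\varepsilon_0$:*

(i) *$\theta'$ is regular, $\|\theta'\|_\infty\le\Lambda$, and its primal problem has an optimal solution of norm at most $\Lambda$;*

(ii) *$\inf_\lambda\operatorname{err}(\lambda,\theta')=0$, and $|\lambda|\le\Lambda\max\{1,\operatorname{err}(\lambda,\theta')\}$ for every multiplier $\lambda$.*

*Moreover, $v$ and every $g_n$ are Lipschitz on this ball.*

*Proof* Let $\hat x$ be a strong Slater point and define the convex function

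$$f(x)=\max\Big\{\sup_t(b_t-\langle a_t,x\rangle),\ \langle c,x-\hat x\rangle-1\Big\}.$$

Write $f(\hat x)=-2\sigma<0$, and choose $R$ with $f(x)>0$ whenever $\|x-\hat x\|\ge R$. By convexity, $f(x)>2\sigma$ when $\|x-\hat x\|=2R$. For small $\varepsilon_0$, the function $f'$ built in the same way from $\theta'$ differs from $f$ by at most $\sigma$ on $\hat x+2R\mathbb B_X$. Hence $f'(\hat x)\le-\sigma$ and, by convexity, $\{f'\le0\}\subset\hat x+2R\mathbb B_X$. Every sublevel set of the perturbed problem is mapped into $\{f'\le0\}$ by a homothety centered at $\hat x$, so it is bounded. Weak compactness gives an optimal solution in $\hat x+2R\mathbb B_X$. This proves (i).

The asymptotic Farkas lemma [6] states that a consequence $\langle c',x\rangle\ge\alpha$ of a consistent system satisfies

$$(c',\alpha)\in\operatorname{cl}^*\big(\operatorname{cone}\{(a_t',b_t'):t\in T\}+\{0\}\times\mathbb R_-\big).$$

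By reflexivity, this weak* closure is the norm closure. Taking $\alpha=v(\theta')$ gives the first assertion of (ii). The second follows, after enlarging $\Lambda$, from (2) at $\hat x$:

$$\sigma|\lambda|\le2R\|c'\|+(1+\|\hat x\|)\operatorname{err}(\lambda,\theta').$$

Now let $\theta',\theta''$ be in the ball, at distance $d$. Apply (2) for $\theta'$ at an optimal solution for $\theta''$ of norm at most $\Lambda$, and let the error tend to zero. This gives $v(\theta')\le v(\theta'')+3\Lambda^2d$, so $v$ is Lipschitz. Finally, $\operatorname{err}(0,\theta')\le\Lambda^2$, so the infimum defining $g_n$ may be restricted to $|\lambda|\le\Lambda^3$. For these multipliers the functions $\operatorname{err}(\lambda,\cdot)$ are uniformly Lipschitz. □

**Proposition 7** (The upper bound) *Under the hypotheses of Lemma 6, $G_{2n}(\theta,\varepsilon_0)\le\Lambda^2\mu_n(X^*)$ in every scenario.*

*Proof* Let $\operatorname{err}(\lambda,\theta')\le\tau\le1$, so that $|\lambda|\le\Lambda$. If $\lambda\ne0$, apply Lemma 2(i) to $\alpha=\lambda/|\lambda|$, $y_t=a_t'/\Lambda$ and $\beta_t=b_t'$. The multiplier $|\lambda|\alpha'$ has at most $2n$ terms, the same dual objective value as $\lambda$, and error at most $\tau+\Lambda^2\mu_n$. Let $\tau\to0$. □

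## 5 Stability of the $n$-term duality gap

To apply Proposition 4, we find a feasible point whose almost active constraints generate a set with interior. A small perturbation can then force good multipliers to concentrate on any prescribed finite subset of these constraints, together with a fixed finite set.

**Proposition 8** (The lower bound in Scenarios 3 and 4) *Let $X$ be reflexive, $\theta$ regular and $\varepsilon>0$. Consider Scenario 4, or Scenario 3 with $\sup_tb_t>0$. There is $C\in\mathbb N$ such that $\mu_{Cn}(X^*)\le C\,G_n(\theta,\varepsilon)$ for all $n$.*

*Proof* We may assume that $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ and $\Lambda$ as in Lemma 6.

**Step 1: the almost active constraints.** The function $\varphi=v(a,b,\cdot)$ is concave and continuous near $c$. On a reflexive space, such a function is Fréchet differentiable on a dense subset of any open convex set where it is continuous [13, Chapter 2]. Choose a point of differentiability $c_0$ with $\|c_0-c\|<\varepsilon/4$. Let $x_0$ be an optimal solution for $(a,b,c_0)$ with $\|x_0\|\le\Lambda$. It is a supergradient of $\varphi$ at $c_0$, hence the derivative. Put $s_t=\langle a_t,x_0\rangle-b_t\ge0$.

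In Scenario 3 the origin is infeasible, so $x_0\ne0$, and we choose $u\in X^*$ with $\langle u,x_0\rangle=1$. In Scenario 4 we put $u=0$. Fix $\delta\in(0,1]$ with $\delta(\Lambda+1)(1+\|u\|)\le\varepsilon/2$, and define

$$T_0=\{t:s_t\le\delta\},\qquad\Omega=\Big\{\sum_t\lambda_ta_t:\ \lambda\in\mathbb R_+^{(T)},\ \operatorname{supp}\lambda\subset T_0,\ |\lambda|\le\Lambda\Big\}.$$

By differentiability, there is $\rho\in(0,\varepsilon/4)$ such that

$$\langle c_0+w,x_0\rangle-\varphi(c_0+w)\le\frac{\delta\rho}{4\Lambda}\qquad\text{for }\|w\|\le\rho.$$

For such a $w$, take a multiplier $\lambda$ for $(a,b,c_0+w)$ with error at most $\tau\le1$. Then $|\lambda|\le\Lambda$ and, by (2),

$$\delta\sum_{t\notin T_0}\lambda_t\le\sum_t\lambda_ts_t\le\frac{\delta\rho}{4\Lambda}+2\Lambda\tau.$$

Discarding the indices outside $T_0$ and letting $\tau\to0$, we obtain $\operatorname{dist}(c_0+w,\Omega)\le\rho/4$. Comparing support functions gives

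$$c_0+\tfrac\rho2\mathbb B_{X^*}\subset\operatorname{cl}\Omega. \tag{9}$$

Hence $H=\{a_t/\Lambda:t\in T_0\}\subset\mathbb B_{X^*}$ satisfies $r\mathbb B_{X^*}\subset\operatorname{cl}\operatorname{conv}(H\cup-H)$, with $r=\rho/(2\Lambda^2)$.

By (9), there is also a multiplier $\lambda^0$, with finite support $S_0\subset T_0$, such that $|\lambda^0|\le\Lambda$ and $\|c-\sum_t\lambda_t^0a_t\|\le\varepsilon/2$. Put $F=\operatorname{span}(\{u\}\cup\{a_t:t\in S_0\})$. None of these choices depends on $n$.

**Step 2: the perturbation.** Let $\alpha$ be a probability vector supported on a finite set $S\subset T_0$, and let $y=\sum_t\alpha_ta_t$. Define

$$\Delta_t=\begin{cases}-s_t,&t\in S\cup S_0,\\ \delta,&\text{otherwise.}\end{cases}$$

In Scenario 4, put $a_t'=a_t$ and $b_t'=b_t-\Delta_t$. In Scenario 3, put $a_t'=a_t+\Delta_tu$ and $b_t'=b_t$. In both cases let

$$\lambda=\lambda^0+\delta\alpha,\qquad c'=\sum_t\lambda_ta_t'.$$

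Since $|\Delta_t|\le\delta$, the choice of $\delta$ gives $\|\theta'-\theta\|_\infty\le\varepsilon$ for $\theta'=(a',b',c')$. The new slacks at $x_0$ are $s_t+\Delta_t$. They vanish on $S\cup S_0$ and are at least $\delta$ elsewhere. Thus $x_0$ is feasible, $\lambda$ is dual feasible, and complementary slackness gives $v(\theta')=\langle c',x_0\rangle$.

**Step 3: conclusion.** Let $\gamma>G_n(\theta,\varepsilon)$. There is a multiplier $\nu$ with at most $n$ terms and $\operatorname{err}(\nu,\theta')<\gamma$. By (2) at $x_0$,

$$\sum_{t\notin S\cup S_0}\nu_t\le2\Lambda\gamma/\delta,\qquad\text{and so}\qquad\Big\|c'-\sum_{t\in S\cup S_0}\nu_ta_t'\Big\|\le3\Lambda^2\gamma/\delta.$$

Modulo $F$, we have $c'\equiv\delta y$, $a_t'\equiv a_t$ for all $t$, and $a_t\equiv0$ for $t\in S_0$. Therefore

$$\operatorname{dist}\big(y,\ F+\operatorname{span}\{a_t:t\in S\cap\operatorname{supp}\nu\}\big)\le3\Lambda^2\gamma/\delta^2.$$

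Apply this separately to the positive and negative parts of a linear combination of elements of $H$. It follows that (5) holds with $2n$ and $3\Lambda\gamma/\delta^2$ in place of $n$ and $\gamma$. Now use Proposition 4 and let $\gamma\downarrow G_n(\theta,\varepsilon)$. □

In the next lemma, superscripts indicate the scenario.

**Lemma 9** *Let $X$ be reflexive, $\theta$ bounded, $c\ne0$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that, for all $n$,*

$$G_n^{(1)}(\theta,\varepsilon')\le2G_n^{(2)}(\theta,\varepsilon),\qquad G_n^{(3)}(\theta,\varepsilon')\le2G_n^{(5)}(\theta,\varepsilon).$$

*Proof* Let $\|\theta'-\theta\|_\infty\le\varepsilon'\le\|c\|/3$. Choose $z\in X$ with $\langle c',z\rangle=1$ and $\|z\|=1/\|c'\|$, and define

$$Uy=y+\langle y,z\rangle(c-c'),\qquad y\in X^*.$$

Then $Uc'=c$ and $\|U-I\|\le3\varepsilon'/(2\|c\|)\le1/2$. The operator $U$ is the adjoint of an automorphism of $X$, so $\theta''=((Ua_t')_t,b',c)$ has the same optimal value as $\theta'$. Since $\|U^{-1}\|\le2$, we get $g_n(\theta')\le2g_n(\theta'')$. Finally, $\|\theta''-\theta\|_\infty\le\varepsilon$ if $\varepsilon'$ is small enough, uniformly in $\theta'$. □

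**Theorem 10** (The order of the $n$-term gap) *Let $X$ be an infinite dimensional reflexive Banach space and let $\theta$ be regular. Consider any of the following cases:*

(a) *Scenario 1 or Scenario 4;*

(b) *Scenario 2, with $c\ne0$;*

(c) *Scenario 3, with $\sup_tb_t>0$;*

(d) *Scenario 5, with $c\ne0$ and $\sup_tb_t>0$.*

*Then, for every $\varepsilon\in(0,\varepsilon_0]$, with $\varepsilon_0$ as in Lemma 6, there is $C\in\mathbb N$ such that*

$$C^{-1}\mu_{Cn}(X^*)\le G_n(\theta,\varepsilon)\quad\text{and}\quad G_{2n}(\theta,\varepsilon)\le C\mu_n(X^*),\qquad n\ge1.$$

*In case* (a), *the lower bound holds for every bounded $\theta$, regular or not, and every $\varepsilon>0$.*

*Proof* The upper bound is Proposition 7. Proposition 8 gives the lower bound in Scenarios 3 and 4, and hence in Scenario 1, which allows all the perturbations of Scenario 4. Lemma 9 transfers it to Scenarios 2 and 5. If $\theta$ is bounded but not regular, then $G_n=+\infty$ in case (a), by Lemma 5. □

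The estimates for $\mu_n$ in Sect. 2 give the following consequences.

**Corollary 11** (Rates) *Let $X$ be reflexive, $\theta$ regular and $0<\varepsilon\le\varepsilon_0$. In cases* (a)–(d):

(i) *$\inf_n\sqrt n\,G_n(\theta,\varepsilon)>0$;*

(ii) *if $X$ is an $L_p$ space, $1<p<\infty$, then $G_n(\theta,\varepsilon)\asymp n^{-1/\max\{2,p\}}$;*

(iii) *$G_n(\theta,\varepsilon)\to0$ if and only if $X^*$ has type greater than $1$.*

For instance, in the reflexive space $(\bigoplus_k\ell_\infty^k)_{\ell_2}$, no bounded problem can be discretized to arbitrary accuracy with a number of constraints that is uniform over a neighborhood of its data.

The perturbations used in Proposition 8 depend on $n$. A category argument shows that most individual parameters are also slow.

**Corollary 12** (Generic parameters) *Under the hypotheses of Theorem 10, let $\mathcal U$ be the open $\varepsilon_0$-ball around $\theta$ in the given scenario. Let $\omega_n>0$ satisfy $\sup_n\mu_{Cn}(X^*)/\omega_n=\infty$ for every $C\in\mathbb N$; for instance, let $\omega_n=o(n^{-1/2})$. Then $\{\theta'\in\mathcal U:g_n(\theta')=O(\omega_n)\}$ is meagre in the Baire space $\mathcal U$.*

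*Proof* By Lemma 6, the sets $\{\theta'\in\mathcal U:g_n(\theta')\le k\omega_n\text{ for all }n\}$, $k\in\mathbb N$, are closed in $\mathcal U$. Every $\theta'\in\mathcal U$ is regular and satisfies the same side conditions as $\theta$. If $\theta'$ were interior to one of these sets, Theorem 10 at $\theta'$ would give $\mu_{Cn}(X^*)\le Ck\omega_n$ for all $n$, a contradiction. □

If $D$ is solvable with zero gap, then $g_n=0$ for large $n$. Hence this happens only on a meagre subset of $\mathcal U$. For consistent pairs it is equivalent to the closedness condition $(KC)$ of [8]. So, for bounded data in an infinite dimensional reflexive space, the sufficient condition for 0-stability in [8, Proposition 14(iii.1)] can never be met through $(KC)$ alone.

## 6 The remaining scenarios

We now show that the list (a)–(d) cannot be enlarged. If $c=0$ in Scenario 2 or 5, then $\lambda=0$ gives $g_n=0$ for every consistent perturbation. Scenarios 6 and 7 admit no positive universal lower bound either.

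**Example 13** Let $X$ be reflexive and $\|c\|=1$. Consider the constraints

$$\langle t,x\rangle\ge-1\quad(t\in X^*,\ \|t\|=1),\qquad\langle c,x\rangle\ge0,$$

and denote the index of the last one by $*$. This parameter is regular. Let $\varepsilon\le1/2$.

In Scenario 6, take a unit vector $z$ with $\langle c,z\rangle=1$. The point $b_*'z$ is feasible, so the last constraint alone certifies the optimal value, and $G_1=0$.

In Scenario 7, Lagrange duality for the last constraint gives $v(a,b,c')=\max_{\tau\ge0}(-\|c'-\tau c\|)$. Writing $c'=\tau c+\|c'-\tau c\|\,t$ with $\|t\|=1$, we get $G_2=0$.

In Scenario 4, a nonzero residual $w=c'-\sum_t\lambda_ta_t$ can be removed by adding the weight $\|w\|$ at the index $w/\|w\|$. This costs at most $2\|w\|$ in the dual objective. By Lemma 6(ii), Haar's duality gap vanishes on a neighborhood of $\theta$. Nevertheless, Theorem 10 applies. So the lower bound is present even for problems that are 0-stable in the sense of [8].

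Scenarios 3 and 5 with $\sup_tb_t\le0$ remain. For $c\ne0$ there is still a universal lower bound, but it is exponential. It does not require reflexivity.

**Proposition 14** (An exponential lower bound) *Let $X$ be any infinite dimensional Banach space, $\sup_t\|a_t\|\le\Lambda$, $c\ne0$ and $\varepsilon>0$. Put $q=\varepsilon/(2\Lambda+3\varepsilon)$. There is $a'$ with $\sup_t\|a_t'-a_t\|\le\varepsilon$ such that*

$$\operatorname{dist}(c,\operatorname{span}\{a_t':t\in S\})\ge q^{|S|}\|c\|\qquad\text{for every finite }S\subset T.$$

*Consequently, $G_n(\theta,\varepsilon)\ge q^n\|c\|$ in Scenarios 1, 2, 3 and 5.*

*Proof* Let $\kappa$ be the density character of $X^*$, and let $(y_\alpha)_{\alpha<\kappa}$ be dense in $\Lambda\mathbb B_{X^*}$. We define vectors $z_\alpha$ recursively. Let $E_\alpha$ be the closed span of $c$, the $y_\beta$ with $\beta\le\alpha$, and the $z_\beta$ with $\beta<\alpha$. It has fewer than $\kappa$ generators, so it is a proper subspace. By Riesz's lemma, there is a unit vector $w_\alpha$ at distance at least $2/3$ from $E_\alpha$. Put $z_\alpha=y_\alpha+\frac34\varepsilon w_\alpha$.

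Then $\operatorname{dist}(z_\alpha,E_\alpha)\ge\varepsilon/2$ and $\|z_\alpha\|\le\Lambda+\varepsilon$. For $y\in E_\alpha$ and $s\in\mathbb R$, it follows that $|s|\le(2/\varepsilon)\|y-sz_\alpha\|$, and hence $q\|y\|\le\|y-sz_\alpha\|$. Removing the largest index repeatedly, we see that $c$ is at distance at least $q^n\|c\|$ from the span of any $n$ of the $z_\alpha$. Finally, let $a_t'=z_{\alpha(t)}$, where $\|a_t-y_{\alpha(t)}\|\le\varepsilon/4$. □

The Haar dual of this perturbed problem is inconsistent. This is why the definition of $g_n$ has to allow a residual when $a$ is uncertain. The exponential form of the bound is sharp.

**Example 15** Let $\|c\|=1$, $T=\mathbb B_{X^*}$, $a_t=c+t/2$ and $b=0$. Any unit vector $\hat x$ with $\langle c,\hat x\rangle>1/2$ is a strong Slater point, and $c\in\operatorname{int}\operatorname{cone}\{a_t:t\in T\}$. So $\theta$ is regular.

Consider a perturbation $(a',c')$ of size $\varepsilon\le1/8$, and let $w_0=c'-a_0'$, so that $\|w_0\|\le2\varepsilon$. As long as $w_j\ne0$, put

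$$t_j=w_j/\|w_j\|,\qquad w_{j+1}=w_j-2\|w_j\|(a_{t_j}'-a_0').$$

Since $w_j=2\|w_j\|(a_{t_j}-a_0)$, we have $\|w_{j+1}\|\le4\varepsilon\|w_j\|$. Thus $2\sum_j\|w_j\|\le1$, and

$$c'-w_{n-1}=\Big(1-2\sum_{j<n-1}\|w_j\|\Big)a_0'+\sum_{j<n-1}2\|w_j\|a_{t_j}'$$

is a nonnegative combination of at most $n$ constraint functionals. Therefore $c'\in\operatorname{cl}\operatorname{cone}\{a_t':t\in T\}$, the optimal value is $0$, and $g_n\le(4\varepsilon)^n$. Together with Proposition 14, this gives

$$(\varepsilon/4)^n\le G_n(\theta,\varepsilon)\le(4\varepsilon)^n\qquad\text{in Scenarios 3 and 5.}$$

In particular, the condition $\sup_tb_t>0$ cannot be removed from Theorem 10.

**Remark** Boundedness of the data cannot be removed either. Consider the constraints $\langle kt,x\rangle\ge-k-1$, for $\|t\|=1$ and $k\in\mathbb N$. Every perturbation of size at most $1/2$ has the feasible set $\mathbb B_X$. For $c'\ne0$, the single weight $\|c'\|/k$ at the index $(c'/\|c'\|,k)$ has error $O(1/k)$. Hence $G_1=0$ in every scenario. Reflexivity was used in Lemma 6 and in the choice of $c_0$. We have not determined the order of $G_n$ in nonreflexive spaces.
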